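# A Payment-Based Proof of the Regret and Violation Bounds for Contextual Constrained Kernel Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contextual constrained kernel bandits (CCKB) is a primal–dual method of Kobayashi, Suzuki, Kawahara, and Kobayashi for decomposing network slice requests under resource budgets. Their main theorem bounds its regret and cumulative constraint violation with high probability. We give a shorter proof of that theorem, for the same algorithm and with no additional assumption. The proof uses two features of the model: consumption is nonnegative, and each normalized budget equals one over the whole horizon. The regret bound then follows from one application of Hoeffding's inequality, without reference to the dual update. The violation bound follows by estimating the total payment for resources from above and below. Neither part needs gradient-descent regret, martingale concentration, or measurable selection. The resulting bounds are explicit and sharper than the original ones. We also recover the guarantees for proxy-based CCKB.

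## I. Introduction

### A. Background

In hierarchical network slice management, a controller splits the requirements of each arriving request among several domains. The split determines both the expected revenue and the load on shared resources. CCKB [1] keeps a price for every resource and selects the split with the best optimistic reward net of those prices. For independent requests, Theorem 1 of [1] bounds its regret and budget violation in terms of the cumulative errors of its estimates.

### B. Research Objective and Challenges

**Research Objective:** We seek an elementary proof of both parts of that theorem.

**Challenges:** The original proof has three technical layers.

- *(L1) Dual regret.* A four-term decomposition and a projected-gradient bound produce a master inequality, which is evaluated at a perturbed dual vector for each resource.
- *(L2) Adaptive weights.* The benchmark's constraint values are multiplied by history-dependent prices, which calls for martingale concentration.
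- *(L3) Request-wise optimality.* Passing from expected optimality to realized requests uses the measurable maximum theorem, complementary slackness, and another concentration event.

### C. Our Proposal

We follow one scalar, the *payment* for the estimated consumption of the selected action. Our contributions are as follows.

- **Scalar Price Inequality:** Excess consumption of a resource either raises its price or occurs at the price cap. A two-case inequality expressing this replaces (L1).
- **Charging the Benchmark at the Cap:** In expectation, the benchmark uses at most one unit of each resource in total. We can afford to charge it the largest possible price in every round. Only i.i.d. sums remain, which removes (L2).
- **Exchange Argument:** Taking the better of the algorithm's action and the benchmark's action is itself a policy. This replaces (L3).

### D. Paper Organization and Major Symbols

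Sec. II reviews earlier analyses, Sec. III gives the model, Sec. IV states the guarantees, and Sec. V discusses their scope. **Appendix A contains the entire proof of the main theorem.** Appendix B treats the proxy application and is not needed for that proof.

We write $[n]=\{1,\dots,n\}$ and $[u]_+=\max\{u,0\}$, and read vector inequalities componentwise. Our index $j\in[J]$ stands for the pair $(d,j)$ of [1], so $J=J_{\mathrm{tot}}$. We omit the superscript "rel" used there.

## II. Related Work

### A. Primal–Dual Analyses of Constrained Bandits

**(i) Convex-optimization analyses.** The proof in [1] is the only proof of the theorem known to us. It extends the non-contextual analysis of Zhou and Ji [2], which builds on Efroni et al. [3]. Chzhen et al. [4] analyze an uncapped dual update with finite actions and signed costs, using squared distances and martingale inequalities. From [1]–[3] we keep the exact-penalty idea that a cap of twice the optimal multiplier's norm turns a Lagrangian bound into a violation bound. The conclusion of our Lemma 2 follows from the request-wise optimality lemma of [1], but our proof is different.

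**(ii) Drift analyses.** Sarkar and Sinha [5] give a compact Lyapunov analysis that includes nonnegative costs and small budgets. It concerns a different algorithm with finitely many actions, and its bounds hold in expectation.

### B. Posted-Price Analyses

Splitting value into utility and payment is standard for posted-price mechanisms; see Blum et al. [6, Lemma 2.1] and Feldman et al. [7]. In particular, [6] charges the optimal allocation the final, highest prices. We borrow this accounting. Our starting inequality (A1) also occurs in [1], as a step in bounding the proxy estimation error, but it is not used there to prove the main theorem.

**Takeaway.** The accounting is known. Our contribution is to show that, together with two short lemmas, it proves the whole CCKB theorem.

## III. System Model

### A. Benchmark and Evaluation Criteria

Let $\mathcal S$ be a measurable space of requests and $\mathcal X$ a compact Euclidean set of actions. A pair $z=(s,\mathbf x)$ has mean reward $f(z)\in[0,\bar p]$ and mean consumption $\mathbf g(z)\in[0,1]^J$, measured in fractions of capacity. For horizon $T$, the constraint function of [1] is
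$$\mathbf h:=\mathbf g-\tfrac1T\mathbf 1 .$$

**Assumption 1 (Requests).** Each $s_t$ has law $\mathbb P$ and is independent of the past.

**Assumption 2 (Regularity).** The functions $f$ and $\mathbf g$ are measurable in $s$ and continuous in $\mathbf x$. In particular, they are jointly measurable.

Assumption 2 follows from the measurability and kernel assumptions of [1]. Indeed, a function in the reproducing kernel Hilbert space (RKHS) of a bounded kernel is a uniform limit of linear combinations of kernel sections.

Let $\mathcal Q$ be the set of policies, that is, probability kernels from $\mathcal S$ to $\mathcal X$. Write $\mathbb E_q$ for expectation with $s\sim\mathbb P$ and $\mathbf x\sim q(\cdot\mid s)$. The benchmark is
$$\mathrm{OPT}:=\max\{\mathbb E_q f:\ q\in\mathcal Q,\ \mathbb E_q\mathbf h\le\mathbf 0\}.\tag{1}$$
A run $z_t=(s_t,\mathbf x_t)$, $t\in[T]$, is evaluated by
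$$\mathrm{Reg}(T):=T\,\mathrm{OPT}-\sum_{t=1}^T f(z_t),\qquad \mathrm{Vio}_j(T):=\Big[\sum_{t=1}^T h_j(z_t)\Big]_+ .$$

### B. The CCKB Algorithm

Fix $\rho,V>0$ and set $\boldsymbol\phi_1=\mathbf 0$. In round $t$, CCKB builds from its history a surrogate $\bar f_t$ with values in $[0,\bar p]$ and a surrogate $\bar{\mathbf h}_t$ with values in $[-1/T,1-1/T]^J$. It then sets
$$\mathbf x_t\in\arg\max_{\mathbf x\in\mathcal X}\big\{\bar f_t(s_t,\mathbf x)-\langle\boldsymbol\phi_t,\bar{\mathbf h}_t(s_t,\mathbf x)\rangle\big\},\tag{2}$$
$$\phi_{t+1,j}=\min\big\{\rho,\ [\phi_{t,j}+\bar h_{t,j}(z_t)/V]_+\big\}.\tag{3}$$
As in [1], the maximizer $\mathbf x_t$ is taken to exist and to be a random variable.

## IV. Theoretical Guarantees

### A. Optimization and Surrogate Conditions

**Assumption 3 (Slater condition).** Some policy $q^\circ$ satisfies $\mathbb E_{q^\circ}h_j<0$ for all $j$.

Define $D(\boldsymbol\phi):=\sup_{q\in\mathcal Q}\mathbb E_q[f-\langle\boldsymbol\phi,\mathbf h\rangle]$ for $\boldsymbol\phi\ge\mathbf 0$. Under Assumption 3, $D$ has a minimizer $\boldsymbol\phi^\star$, and
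$$D(\boldsymbol\phi^\star)=\mathrm{OPT}.\tag{4}$$
This is textbook Lagrange duality, and Appendix A-C recalls the proof. Let $\Lambda$ be any upper bound on $\|\boldsymbol\phi^\star\|_1$.

For deterministic $\mathcal W_f\ge0$ and $\boldsymbol{\mathcal W}_h\ge\mathbf 0$, the surrogate conditions of [1] are:

- **(C1)** $f\le\bar f_t$ and $\bar{\mathbf h}_t\le\mathbf h$ everywhere, for all $t\in[T]$.
- **(C2a)** $\sum_t(\bar f_t(z_t)-f(z_t))\le\mathcal W_f$.
- **(C2b)** $\sum_t(\mathbf h(z_t)-\bar{\mathbf h}_t(z_t))\le\boldsymbol{\mathcal W}_h$.

### B. Finite-Time Guarantee for CCKB

**Theorem 1 (Regret and constraint violation).** Suppose that Assumptions 1 and 2 hold and that (1) has an optimal policy. Let $\rho>0$, $V\ge1/\rho$, and $\alpha^f_{\mathrm{ctx}},\alpha^h_{\mathrm{ctx}},\alpha_{\mathrm{sur}}\in(0,1)$.

*(i) Regret:* Suppose that (C1) and (C2a) hold jointly with probability at least $1-\alpha_{\mathrm{sur}}$. Then, with probability at least $1-\alpha^f_{\mathrm{ctx}}-\alpha_{\mathrm{sur}}$,
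$$\mathrm{Reg}(T)\le\mathcal W_f+\rho J+\bar p\sqrt{\tfrac T2\log\tfrac1{\alpha^f_{\mathrm{ctx}}}}.\tag{5}$$

*(ii) Constraint violation:* Suppose that Assumption 3 holds, that $\rho\ge2\Lambda$, and that (C1), (C2a), and (C2b) hold jointly with probability at least $1-\alpha_{\mathrm{sur}}$. Then, with probability at least $1-\alpha^h_{\mathrm{ctx}}-\alpha_{\mathrm{sur}}$,
$$\max_j\mathrm{Vio}_j(T)\le1+2\Big(\frac{\mathcal W_f}{\rho}+\|\boldsymbol{\mathcal W}_h\|_\infty+\rho V+J\min\Big\{T,\log_2\frac e{\alpha^h_{\mathrm{ctx}}}\Big\}\Big).\tag{6}$$

Appendix A gives the proof.

**Remark 1 (Recovery of the original statement).** Theorem 1 of [1] takes $V=\sqrt{JT}/\rho$. With probability at least $1-\alpha^f_{\mathrm{ctx}}-\alpha^h_{\mathrm{ctx}}-\alpha_{\mathrm{sur}}$ in each part, it asserts
$$\mathrm{Reg}(T)\le\mathcal O\Big(\bar p\sqrt{T\log\tfrac1{\alpha^f_{\mathrm{ctx}}}}+\rho J\sqrt{T\log\tfrac1{\alpha^h_{\mathrm{ctx}}}}+\mathcal W_f+\rho\sqrt{JT}\Big),$$
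$$\mathrm{Vio}_j(T)\le\mathcal O\Big(\frac{\mathcal W_f}\rho+J\sqrt{T\log\tfrac1{\alpha^h_{\mathrm{ctx}}}}+\|\boldsymbol{\mathcal W}_h\|_1+\sqrt{JT}\Big).$$
The $\mathcal O$-notation of [1] absorbs constants inside the logarithms, since its proof yields $\log(2/\alpha)$ and $\log(4/\alpha)$. Both bounds follow from (5) and (6), because $\rho V=\sqrt{JT}\ge1$, $\|\cdot\|_\infty\le\|\cdot\|_1$, and $\min\{T,L\}\le\sqrt{TL}$.

### C. GP-Based Proxy Guarantee

Kobayashi et al. apply their theorem to a proxy problem with Gaussian process (GP) surrogates [1, Corollary 1]. We record the corresponding consequence of Theorem 1 under their hypotheses.

**(i) Feedback:** Round $t$ returns an admission indicator $Y_t$ and consumptions $U_{t,j}\in[0,C_j]$, where $C_j$ is the capacity. Their law, given the past and $z_t$, depends only on $z_t$. We have $U_{t,j}=0$ unless $Y_t=1$ and $j$ lies on the path of $s_t$. With $p(z):=\Pr(Y=1\mid z)$ and revenue $\kappa(s)\in[0,\bar p]$, the means are $f=\kappa p$ and $g_j(z)=\mathbb E[U_j\mid z]/C_j$.

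**(ii) Proxy:** Let $m_j(z):=\mathbb E[U_j\mid Y=1,z]$ if $j$ is on the path and $p(z)>0$, and let $m_j(z):=0$ otherwise. Put $g^{\mathrm{prx}}_j:=m_j/C_j$, so that $\mathbf g=p\,\mathbf g^{\mathrm{prx}}$. The superscript "prx" marks quantities defined with $\mathbf g^{\mathrm{prx}}$ in place of $\mathbf g$.

**(iii) Surrogates:** The GP for $f$ retains every observation $\kappa(s_t)Y_t$. The GP for $m_j$ is defined on on-path inputs and retains $U_{t,j}$ only from admitted on-path rounds.

**Assumption 4 (GP conditions).** Each target $\bullet\in\{f,m_1,\dots,m_J\}$ has RKHS norm at most $B_\bullet$ for a kernel with $k_\bullet(z,z)\le1$. Its observation noise is $\nu_\bullet$-sub-Gaussian given the past, $z_t$, and the event that the round is retained.

Let $\mu^\bullet_{t-1}$ and $\sigma^\bullet_{t-1}$ be the posterior mean and standard deviation with regularizer $\eta_\bullet>0$. Let $\gamma^\bullet_n$ be the supremum of $\frac12\log\det(\mathbf I+\eta_\bullet^{-1}\mathbf K)$ over Gram matrices $\mathbf K$ of $n$ inputs. With $\delta_f:=\alpha_f$ and $\delta_{m_j}:=\alpha_h/J$, define
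$$\beta^\bullet_n:=B_\bullet+\nu_\bullet\sqrt{\tfrac2{\eta_\bullet}\big(\gamma^\bullet_n+1+\log\tfrac1{\delta_\bullet}\big)},\qquad S_\bullet:=\sqrt{\frac{2T\gamma^\bullet_T}{\log(1+1/\eta_\bullet)}}.$$
Proxy-based CCKB obtains $\bar f_t$ and $\bar h_{t,j}$ by clipping
$$\mu^f_{t-1}+\beta^f_{t-1}\sigma^f_{t-1}\qquad\text{and}\qquad\big(\mu^{m_j}_{t-1}-\beta^{m_j}_n\sigma^{m_j}_{t-1}\big)/C_j-1/T$$
to their ranges, where $n$ counts the observations retained so far. Off the path, $\bar h_{t,j}=-1/T$.

**Assumption 5 (Valuable action).** There are $M,a>0$ such that $\max_{\mathbf x}\{f(s,\mathbf x)-M\|\mathbf g^{\mathrm{prx}}(s,\mathbf x)\|_1\}\ge a$ for $\mathbb P$-almost every $s$.

**Corollary 1 (Proxy-based CCKB).** Suppose that Assumptions 1, 2 (also for $\mathbf g^{\mathrm{prx}}$), and 4 hold and that the proxy problem has an optimal policy. Let $\rho>0$, $V\ge1/\rho$, $\alpha_f,\alpha_h,\alpha_w\in(0,1)$, and $\mathcal W_f:=2\beta^f_TS_f$.

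*(i)* With probability at least $1-\alpha^f_{\mathrm{ctx}}-\alpha_f-\alpha_h$, the bound (5) holds for $\mathrm{Reg}^{\mathrm{prx}}(T)$.

*(ii)* If (1) has an optimal policy, then $\mathrm{Reg}(T)=\mathrm{Reg}^{\mathrm{prx}}(T)+T(\mathrm{OPT}-\mathrm{OPT}^{\mathrm{prx}})$. If also Assumption 3 holds for the proxy and Assumption 5 holds with $M\ge\Lambda$, the last term is at most $\Lambda^{\mathrm{prx}}(\bar p/a-1)$.

*(iii)* Suppose that Assumption 3 holds for the proxy and Assumption 5 holds with $M\ge\rho\ge2\Lambda^{\mathrm{prx}}$. With probability at least $1-\alpha^h_{\mathrm{ctx}}-\alpha_f-\alpha_h-\alpha_w$, the bound (6) holds with
$$\mathcal W_{h,j}:=\frac1a\Big[\mathcal W_f+\frac{2\bar p\,\beta^{m_j}_T}{C_j}\Big(S_{m_j}+\sqrt{2T\log\tfrac J{\alpha_w}}\Big)\Big].\tag{7}$$

Appendix B gives the proof. Since $\beta_T^\bullet S_\bullet=\widetilde{\mathcal O}(\gamma_T^\bullet\sqrt T)$ for fixed GP parameters, taking $V=\sqrt{JT}/\rho$ recovers the rates of [1, Corollary 1].

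## V. Discussion

### A. Role of the Dual Update

The proof of (5) applies to every price sequence in $[0,\rho]^J$, so the update matters only for the violation bound. Taking $V=1/\rho$ removes the $\sqrt{JT}$ term from that bound and leaves (5) unchanged. As in [1], violation is measured in multiples of the full capacity, so these bounds do not imply hard feasibility.

### B. Scope of the Argument

Nonnegative consumption and a unit total budget are part of the model of [1], and our proof relies on both. With a per-round allowance $b$ in place of $1/T$, the term $\rho J$ in (5) would become $\rho JbT$. For signed costs, or for normalized budgets much larger than $\sqrt T$, the gradient-descent analyses of [2], [4] remain the appropriate tools.

## VI. Conclusion

The main theorem for CCKB follows from two estimates of the total payment and tail bounds for two i.i.d. sums. The argument gives explicit constants, replaces the $\ell_1$ norm of the constraint errors by the $\ell_\infty$ norm, and covers every $V\ge1/\rho$.

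## Appendix A: Proof of the CCKB Guarantee

Let $q^\star$ be an optimal policy. Put $\bar{\mathbf g}_t:=\bar{\mathbf h}_t+\frac1T\mathbf 1\ge\mathbf 0$, and define the payment
$$P_t:=\langle\boldsymbol\phi_t,\bar{\mathbf g}_t(z_t)\rangle\ge0.$$

### A. Two Lemmas

**Lemma 1 (Price inequality).** If $\rho V\ge1$, then for all $t$ and $j$,
$$\rho\,\bar h_{t,j}(z_t)\le P_t+\rho V(\phi_{t+1,j}-\phi_{t,j}).$$

*Proof.* Write $u:=\bar h_{t,j}(z_t)$ and $\Delta:=\phi_{t+1,j}-\phi_{t,j}$. If $\phi_{t+1,j}<\rho$, then (3) gives $u\le V\Delta$, which suffices because $P_t\ge0$. If $\phi_{t+1,j}=\rho$, then $\Delta\ge0$ and $\rho u=\phi_{t,j}u+\Delta u$. The first term is at most $P_t$. The second is at most $\rho V\Delta$, because $u\le1\le\rho V$. ∎

**Lemma 2 (Exchange).** Suppose that (4) holds. Let $s\sim\mathbb P$ and $\mathbf x^\star\sim q^\star(\cdot\mid s)$, and let $\mathbf x$ be any random action on the same probability space. Then, almost surely,
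$$f(s,\mathbf x)-f(s,\mathbf x^\star)\le\langle\boldsymbol\phi^\star,\mathbf g(s,\mathbf x)\rangle.$$

*Proof.* Put $\ell:=f-\langle\boldsymbol\phi^\star,\mathbf h\rangle$, and let $\mathbf x'$ be whichever of $\mathbf x$ and $\mathbf x^\star$ has the larger value of $\ell(s,\cdot)$, with ties going to $\mathbf x^\star$. The conditional law of the random vector $\mathbf x'$ given $s$ is a policy. Hence
$$\mathbb E\max\{\ell(s,\mathbf x),\ell(s,\mathbf x^\star)\}\le D(\boldsymbol\phi^\star)=\mathrm{OPT}\le\mathbb E\,\ell(s,\mathbf x^\star),$$
where the last step uses $\mathbb E_{q^\star}\mathbf h\le\mathbf 0$. Thus $\ell(s,\mathbf x)\le\ell(s,\mathbf x^\star)$ almost surely. Equivalently,
$$f(s,\mathbf x)-f(s,\mathbf x^\star)\le\langle\boldsymbol\phi^\star,\mathbf g(s,\mathbf x)-\mathbf g(s,\mathbf x^\star)\rangle,$$
and the claim follows from $\mathbf g\ge\mathbf 0$. ∎

### B. Proof of Theorem 1

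Given the whole run, draw $\mathbf x_t^\star\sim q^\star(\cdot\mid s_t)$ independently for $t\in[T]$. The pairs $z_t^\star:=(s_t,\mathbf x_t^\star)$ are i.i.d., with
$$\mathbb Ef(z_t^\star)=\mathrm{OPT},\qquad\mathbb E\|\mathbf g(z_t^\star)\|_1\le J/T.$$
Replacing $\bar{\mathbf h}_t$ by $\bar{\mathbf g}_t$ in (2) does not change the maximizers. Since all prices lie in $[0,\rho]$, condition (C1) therefore gives
$$\bar f_t(z_t)-P_t\ \ge\ f(s_t,\mathbf x)-\rho\|\mathbf g(s_t,\mathbf x)\|_1\qquad\text{for all }\mathbf x\in\mathcal X.\tag{A1}$$

*1) Regret Bound:* Take $\mathbf x=\mathbf x_t^\star$ in (A1). As $P_t$ and $\bar f_t$ are nonnegative,
$$\bar f_t(z_t)\ge R_t:=\big[f(z_t^\star)-\rho\|\mathbf g(z_t^\star)\|_1\big]_+ .$$
By (C2a), $\sum_tf(z_t)\ge\sum_tR_t-\mathcal W_f$. The $R_t$ are i.i.d. in $[0,\bar p]$ with mean at least $\mathrm{OPT}-\rho J/T$. Hoeffding's inequality [8] gives, with probability at least $1-\alpha^f_{\mathrm{ctx}}$,
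$$\sum_tR_t\ge T\,\mathrm{OPT}-\rho J-\bar p\sqrt{\tfrac T2\log\tfrac1{\alpha^f_{\mathrm{ctx}}}}.$$
A union bound with the surrogate event proves (5).

*2) Violation Bound:* Define
$$G:=\max_j\sum_tg_j(z_t),\qquad Z:=\sum_t\|\mathbf g(z_t^\star)\|_1,$$
so that $\max_j\mathrm{Vio}_j(T)=[G-1]_+$. Almost surely on the surrogate event,
$$
\begin{aligned}
\rho\big(G-1-\|\boldsymbol{\mathcal W}_h\|_\infty-\rho V\big)
&\overset{(a)}{\le}\sum_tP_t\\
&\overset{(b)}{\le}\mathcal W_f+\sum_t\big(f(z_t)-f(z_t^\star)\big)+\rho Z\\
&\overset{(c)}{\le}\mathcal W_f+\tfrac\rho2G+\rho Z.
\end{aligned}
$$
Step (a) sums Lemma 1 for a resource attaining $G$, using (C2b) and $\phi_{T+1,j}-\phi_{1,j}\le\rho$. Step (b) sums (A1) at $\mathbf x=\mathbf x_t^\star$, using (C2a). Step (c) sums Lemma 2, using $\|\boldsymbol\phi^\star\|_1\le\rho/2$. Rearranging,
$$G-1\le1+2\big(\mathcal W_f/\rho+\|\boldsymbol{\mathcal W}_h\|_\infty+\rho V+Z\big).$$

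Finally, $Z/J$ is a sum of $T$ independent variables in $[0,1]$, each with mean at most $1/T$. Since $2^u\le1+u$ on $[0,1]$,
$$\mathbb E\,2^{Z/J}\le(1+1/T)^T\le e.$$
By Markov's inequality, $Z/J\le\log_2(e/\alpha^h_{\mathrm{ctx}})$ with probability at least $1-\alpha^h_{\mathrm{ctx}}$. Also, $Z/J\le T$ always. A union bound with the surrogate event proves (6). ∎

### C. The Duality Fact (4)

We include the standard separation argument for completeness. The set
$$K:=\{(u,\mathbf v)\in\mathbb R^{1+J}:\ u<\mathbb E_qf\text{ and }\mathbf v>\mathbb E_q\mathbf h\text{ for some }q\in\mathcal Q\}$$
is convex, because policies can be mixed, and it does not contain $(\mathrm{OPT},\mathbf 0)$. So some nonzero $(\lambda_0,\boldsymbol\lambda)$ satisfies $\lambda_0u-\langle\boldsymbol\lambda,\mathbf v\rangle\le\lambda_0\mathrm{OPT}$ on $K$. Its entries are nonnegative, since $u$ can decrease and each $v_j$ can increase without limit in $K$. Assumption 3 supplies a point of $K$ with $\mathbf v<\mathbf 0$, which rules out $\lambda_0=0$. Therefore $D(\boldsymbol\lambda/\lambda_0)\le\mathrm{OPT}$. Conversely, taking $q=q^\star$ shows that $D(\boldsymbol\phi)\ge\mathrm{OPT}$ for every $\boldsymbol\phi\ge\mathbf 0$. ∎

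## Appendix B: Proof of the Proxy Guarantee

This appendix follows the plan of [1], with (A1) and Lemma 2 supplying the comparisons. We use two standard GP facts, valid for each target under Assumption 4.

- **(F1)** With probability at least $1-\delta_\bullet$, the posterior mean after $n$ retained observations is within $\beta_n^\bullet$ posterior standard deviations of the target, for all $n$ and all inputs. See [9], and [10] for a general regularizer.
- **(F2)** The sum of $\sigma^\bullet_{t-1}(z_t)$ over retained rounds $t\le T$ is at most $S_\bullet$ [11, Lemmas 5.3 and 5.4].

Fact (F1) applies to the retained subsequence because Assumption 4 conditions the noise on retention. We work on the event that it holds for all targets, which has probability at least $1-\alpha_f-\alpha_h$. On this event, (C1) holds for the proxy. Let $\omega_{t,j}\in[0,1]$ equal $\sigma^{m_j}_{t-1}(z_t)$ on the path and $0$ off it. Then
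$$\varepsilon_t:=\bar f_t(z_t)-f(z_t)\le2\beta_T^f\sigma^f_{t-1}(z_t),\qquad e_{t,j}:=h_j^{\mathrm{prx}}(z_t)-\bar h_{t,j}(z_t)\le\frac{2\beta_T^{m_j}}{C_j}\omega_{t,j},$$
with $\varepsilon_t\ge0$ and $e_{t,j}\in[0,1]$.

*1) Proxy Regret:* By (F2), $\sum_t\varepsilon_t\le\mathcal W_f$. Apply Theorem 1(i) to the proxy problem.

*2) Optimality Gap:* The regret identity follows from the definitions. Since $\mathbf h\le\mathbf h^{\mathrm{prx}}$, Assumption 3 also holds for (1). Let $z^\star=(s,\mathbf x^\star)$ be drawn from $\mathbb P$ and an optimal policy of (1). Apply Lemma 2 to each point $\mathbf x$ of a countable dense subset of $\mathcal X$. Because $\Lambda\le M$ and $\mathbf g\le\mathbf g^{\mathrm{prx}}$, almost surely
$$f(z^\star)\ge f(s,\mathbf x)-M\|\mathbf g^{\mathrm{prx}}(s,\mathbf x)\|_1$$
at all these points. Continuity and Assumption 5 give $f(z^\star)\ge a$, so $p(z^\star)\ge a/\bar p$. Using $\mathbf g=p\,\mathbf g^{\mathrm{prx}}$ and $\mathbb Eg_j(z^\star)\le1/T$, we obtain $\mathbb Eh_j^{\mathrm{prx}}(z^\star)\le(\bar p/a-1)/T$, and this upper bound is nonnegative. Equation (4) for the proxy now yields
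$$\mathrm{OPT}^{\mathrm{prx}}\ge\mathbb E\big[f(z^\star)-\langle\boldsymbol\phi^{\star,\mathrm{prx}},\mathbf h^{\mathrm{prx}}(z^\star)\rangle\big]\ge\mathrm{OPT}-\frac{\Lambda^{\mathrm{prx}}}T\Big(\frac{\bar p}a-1\Big).$$

*3) Constraint Violation:* Inequality (A1) for the proxy, Assumption 5, and $\rho\le M$ give, almost surely,
$$a\le\bar f_t(z_t)\le\varepsilon_t+\bar p\,p(z_t).$$
Multiplying by $e_{t,j}\in[0,1]$ and summing,
$$a\sum_te_{t,j}\le\mathcal W_f+\frac{2\bar p\,\beta_T^{m_j}}{C_j}\sum_tp(z_t)\omega_{t,j}.$$
The variables $(p(z_t)-Y_t)\omega_{t,j}$ are martingale differences in $[-1,1]$. By Azuma's inequality [12], with probability at least $1-\alpha_w$ their sum over $t$ is at most $\sqrt{2T\log(J/\alpha_w)}$ for every $j$. Moreover, $\sum_tY_t\omega_{t,j}\le S_{m_j}$ by (F2). Hence (C2b) holds for the proxy with the bound (7). Theorem 1(ii) and $\mathrm{Vio}_j(T)\le\mathrm{Vio}^{\mathrm{prx}}_j(T)$ complete the proof. ∎
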